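\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf 1}

\title{Single-sensor identification of nondegenerate analytic networks with multiplicative L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlocal Kramers-Moyal formulas recover a stochastic differential equation with L\'evy noise when every state variable is measured. We prove that one scalar signal can be enough. Consider a network, possibly with feedback, whose nodes have independent Brownian and $\alpha$-stable noises, each L\'evy intensity depending on its own node. The law of a single unknown function of the state determines the number of nodes upstream of this sensor, their interaction graph, and all their drift, diffusion and jump coefficients, up to relabelling and affine rescaling of the nodes. The time interval may be arbitrarily short and the initial distribution is unknown. Uniqueness holds among analytic networks that satisfy an explicit nondegeneracy condition, do not explode even when nodes are held fixed, and have two-sided jumps with $\alpha\ne1$ and intensities that are bounded in $C^3$ and bounded away from zero. Nondegeneracy is automatic for polynomial drift, diffusion and sensor if the intensities are nonconstant and any repeated stability index is irrational. The conclusion can fail for Gaussian noise, for linear systems with additive L\'evy noise, and for $\alpha=1$. Over compact model classes, we deduce consistent estimation from one stationary ergodic record sampled at high frequency.
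\end{abstract}

\section{Introduction}

Abrupt, heavy-tailed fluctuations in complex systems are commonly modeled by stochastic differential equations (SDEs) with $\alpha$-stable L\'evy noise. The evidence for such a model is often a single time series. An ice core records one proxy of the climate \cite{Dit}, and an electrode records one mixture of many neural signals. Neither the remaining variables nor their number are known.

Li and Duan \cite{LD21,LD} developed nonlocal Kramers-Moyal formulas, which express the drift, diffusion and jump coefficients through short-time statistics of sample paths. In \cite{LD} they treat multiplicative noise and learn a network with fifteen variables. Their formulas condition on the full state, so all fifteen must be measured. This leaves open whether the equations can be discovered from a scalar record at all.

Several neighboring problems are understood. For deterministic dynamics, generic delay embeddings \cite{Tak} and minimal realizations with controlled inputs \cite{Sus} determine the system up to a nonlinear change of coordinates, which need not preserve the graph. Vizuete and Hendrickx \cite{VH} identify deterministic nonlinear networks from their sinks when the graph is known and every node can be excited. Latent diffusions have been identified from injective observations \cite{Has,Wang}. In \cite{Wang} the coordinates are fixed up to permutation, scaling and shift by using two noise regimes. Other results concern Markov chains observed in independent additive noise \cite{GLL} and partially observed SDEs that are close to linear \cite{Bro}. That non-Gaussianity can single out coordinates is the principle of independent component analysis \cite{Com}. None of these results recovers a nonlinear stochastic network of unknown size from one passively observed signal. With Gaussian noise this is impossible in general: even a feedback edge between two nodes can be invisible (Example \ref{ex:gauss}).

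We show that stable noise removes the obstruction. The contributions are:
\begin{itemize}
\item \textbf{Theoretical:} Among analytic, nonexplosive, nondegenerate networks with the noise specified in Section \ref{sec:main}, the law of one scalar signal determines the whole upstream network, up to the names, units and origins of its variables (Theorem \ref{thm:main}). Nondegeneracy can be checked one equation at a time. For polynomial networks with nonconstant intensities it imposes no condition on the coupling coefficients, provided that repeated indices are irrational or the couplings are pairwise (Corollary \ref{cor:poly}).
\item \textbf{Methodological:} We show that jumps can replace experiments. The observed law determines what would happen if the nodes found so far were moved and then held fixed, even though these nodes are hidden. This exposes the next layer of the network. We also obtain a consistent estimator for compact model classes and stationary ergodic data (Theorem \ref{thm:cons}).
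\end{itemize}

The proof borrows several ideas. The duality between observable functions and unobservable measures follows van Handel \cite{vH}. That state-dependent noise reveals functions of a hidden state is known in filtering \cite{CKX}, and counting small jumps is standard in high-frequency statistics \cite{AJ}. Holding a coordinate fixed is an intervention in the sense of Sokol and Hansen \cite{SH}, who identify its effect from the full generator.

Section \ref{sec:main} states the identification results. Section \ref{sec:meth} describes the three steps of the reconstruction and the estimator. Section \ref{sec:ex} gives applications and counterexamples, and Section \ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{Identification from one sensor}\label{sec:main}

We study the system
\begin{equation}\label{sde}
\dd x_i=b_i(x)\,\dd t+\Lambda_i(x)\,\dd B_{i,t}+\sigma_i(x_i(t-))\,\dd L_{i,t},\quad i=1,\dots,n,
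\qquad Y(t)=g(x(t)),
\end{equation}
of which only the scalar $Y$ is observed. The Brownian motions $B_i$, the L\'evy motions $L_i$ and $x(0)$ are mutually independent. Each $L_i$ is strictly $\alpha_i$-stable with jump density
\[
c_i^{\pm}|y|^{-1-\alpha_i}\quad(\pm y>0),\qquad c_i^\pm=k_{\alpha_i}(1\pm\beta_i)/2,
\]
where $k_\alpha>0$ is the normalizing constant of \cite{LD}. The form $\sigma_i(x_i)$ is the one used in the algorithms of \cite{LD}. The diffusion coefficients $a_i=\Lambda_i^2$ may vanish. We call $\N=(n,b,a,\sigma,\alpha,\beta,g)$ a \emph{network}.

The \emph{inputs} of $g$ are the nodes on which it depends. The inputs of $b_k$ or $a_k$ are the nodes $j\ne k$ on which it depends, and each gives an edge $j\to k$. To \emph{clamp} a node is to replace its equation by $\dd x_i=0$. The other nodes are \emph{free}.

\begin{ass}\label{A1}
The functions $b_i,\Lambda_i,\sigma_i,g$ are real analytic. Each $\sigma_i$ is bounded together with its first three derivatives, and $\inf\sigma_i>0$. Moreover $\alpha_i\in(0,2)\setminus\{1\}$ and $|\beta_i|<1$.
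\end{ass}

\begin{ass}\label{A2}
Solutions do not explode, whichever set of nodes (possibly empty) is clamped.
\end{ass}

\begin{ass}\label{A3}
Every node is an input of $g$ or has a directed path to one.
\end{ass}

Assumption \ref{A2} holds if $\sum_{i\text{ free}}(x_ib_i+a_i)\le C(1+|x|^2)$, where $C$ may depend on the clamped values. Assumption \ref{A3} costs nothing, because the nodes that violate it do not affect $Y$ and can be deleted.

Define the \emph{noise coordinates} and their vector fields by
\[
\xi_i=\int_0^{x_i}\frac{\dd y}{\sigma_i(y)},\qquad x_i=\psi_i(\xi_i),\qquad Z_i=\sigma_i(x_i)\frac{\partial}{\partial x_i}=\frac{\partial}{\partial \xi_i}.
\]
For a set $C$ of inputs of a function $f$, put
\[
\alpha_C=\max_{j\in C}\alpha_j,\qquad m_C=\sum_{j\in C,\ \alpha_j=\alpha_C}|Z_jf|^{\alpha_C}.
\]
Up to a constant, $m_C$ is the intensity of the small jumps that the nodes in $C$ cause in $f(x(t))$. We call $f$ \emph{nondegenerate} if
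\begin{enumerate}[(i)]
\item the functions $Z_jf$, with $j$ an input of $f$, are linearly independent over $\R$;
\item for every set $C$ of at least two inputs, the vectors $(Z_jf,Z_jm_C)$, $j\in C$, span $\R^2$ at almost every point.
\end{enumerate}

\begin{ass}\label{A4}
The functions $g$, $b_k$ and $a_k$, $k=1,\dots,n$, are nondegenerate.
\end{ass}

A \emph{copy} of $\N$ is a network obtained by a substitution $\tilde x_{\pi(i)}=\lambda_ix_i+\mu_i$, with $\pi$ a permutation and $\lambda_i\ne0$. Thus $\tilde n=n$, $\tilde g(\tilde x)=g(x)$, and
\begin{gather*}
\tilde b_{\pi(i)}(\tilde x)=\lambda_ib_i(x),\qquad \tilde a_{\pi(i)}(\tilde x)=\lambda_i^2a_i(x),\qquad \tilde\sigma_{\pi(i)}(\tilde x_{\pi(i)})=|\lambda_i|\sigma_i(x_i),\\
\tilde\alpha_{\pi(i)}=\alpha_i,\qquad \tilde\beta_{\pi(i)}=\operatorname{sgn}(\lambda_i)\beta_i .
\end{gather*}
Copies satisfy the same assumptions and produce the same signals. Our main result says that this is the only ambiguity.

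\begin{thm}[Identification from one sensor]\label{thm:main}
Let $\N$ and $\tilde\N$ satisfy Assumptions \ref{A1}--\ref{A4}. Suppose that, for some initial distributions and some $T>0$, their signals $Y$ and $\tilde Y$ have the same law on $[0,T]$. Then $\tilde\N$ is a copy of $\N$.
\end{thm}

The sensor may be simply $g(x)=x_1$. Assumption \ref{A4} holds for the following standard couplings.

\begin{prop}\label{prop:nd}
Under Assumption \ref{A1}, a function $f\in\{g,b_k,a_k\}$ is nondegenerate in each of these cases.
\begin{enumerate}[1)]
\item It has at most one input.
\item It is a sum of analytic terms $\phi_j$, one for each input $j$, where $\phi_j$ depends only on $x_j$ (and on $x_k$ if $f$ is $b_k$ or $a_k$). For each $j$, either $\phi_j$ is bounded in $x_j$, or $\phi_j$ is a polynomial in $x_j$ and $\sigma_j$ is nonconstant.
\item It is a polynomial, $\sigma_j$ is nonconstant for every input $j$, and any stability index shared by two inputs is irrational.
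\end{enumerate}
\end{prop}

\begin{cor}[Polynomial networks]\label{cor:poly}
Consider the networks that satisfy Assumptions \ref{A1}--\ref{A3}, have polynomial $g,b_k,a_k$ and nonconstant $\sigma_i$, and in which any repeated index is irrational. Within this class, the law of $Y$ on any interval $[0,T]$ determines the network up to copies. The condition on the indices can be dropped for networks with pairwise couplings, meaning that no monomial of $g$, $b_k$ or $a_k$ contains two different inputs.
\end{cor}

The idea behind Theorem \ref{thm:main} is the following. Suppose that $x_1$ is observed. Its Brownian noise cannot simply be deconvolved from its drift, since this noise feeds back into the hidden nodes. A jump, however, moves $x_1$ and nothing else. The observed law therefore determines the effect of resetting $x_1$ at will. Frequent resets cut the feedback, after which deconvolution gives the law of the signal $b_1(x(t))$. Its small jumps locate the inputs of node 1, and the argument repeats with those nodes.

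Theorem \ref{thm:main} and Proposition \ref{prop:nd} are proved in Appendices \ref{app:main} and \ref{app:nd}. Together they give Corollary \ref{cor:poly}.

\section{Methods}\label{sec:meth}

A hidden node may be visible only up to symmetries, as in $\sin x_2$ or $x_2^2+x_3^2$. We must therefore compare countably many copies of $\N$ and $\tilde\N$ at once.

Fix an integer $d\ge0$, an open box $U\subset\R^d$ (a point if $d=0$), and a countable family $(\N_\ell)$. Each $\N_\ell$ is designated as a copy of $\N$ or of $\tilde\N$, and for $k\le d$ the data $\sigma_k,\alpha_k,\beta_k$ do not depend on $\ell$. Clamp the nodes $1,\dots,d$ and write $z=(\xi_1,\dots,\xi_d)$. This defines a Markov process $X$, with semigroup $P_t$, on
\[
E=\bigsqcup_\ell E_\ell,\qquad E_\ell=U\times\R^{n_\ell-d}.
\]
We regard the members of $\mathcal L=\{g,b_k,a_k:k\le d\}$ as functions on $E$. Let $\tau_vu(z,\cdot)=\one_U(z+v)u(z+v,\cdot)$. A \emph{word} is a function obtained from the constant $1$ by applying finitely many of the operators
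\begin{equation}\label{gens}
P_t,\qquad u\mapsto\phi(f)u\quad(f\in\mathcal L,\ \phi\in C_b(\R)),\qquad u\mapsto\chi(z)\tau_vu\quad(\chi\in C_c(U\cap(U-v))).
\end{equation}
Its \emph{duration} is the sum of the times $t$ used. Words are the expected outcomes of experiments in which one waits, reads a function in $\mathcal L$, or moves the clamped nodes. For $r>0$, let $V_r$ be the weak*-closed span, in the complex space $L^\infty(E)$, of the words of duration less than $r$.

These data form a \emph{comparison of depth $d$} if there is a finite, absolutely continuous signed measure $\rho\ne0$ on $E$ such that
\[
\rho\ge0\text{ on copies of }\N,\qquad\rho\le0\text{ on copies of }\tilde\N,\qquad\int u\,\dd\rho=0\quad\text{for all }u\in V_{T/2}.
\]
The hypothesis of Theorem \ref{thm:main} gives a comparison of depth $0$. The next three subsections increase the depth.

A weak*-continuous operator $K$ on $L^\infty(E)$ is \emph{admissible with duration $t$} if $KV_r\subset V_{r+t}$ for all $r>0$. When no duration is mentioned, it is $0$. A measurable function $F$ is \emph{readable} if multiplication by $\phi(F)$ is admissible for every bounded Borel $\phi$. A set is readable if its indicator is.

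\subsection{Locating the hidden nodes}

Consider a comparison in which some $f\in\mathcal L$ has a free input on a component $E_{\ell_0}$ with $|\rho|(E_{\ell_0})>0$. Let $J_\ell$ be the set of free inputs of $f$ in $\N_\ell$, and identify $\R^{J_{\ell_0}}$ with $\R^p$, $p\ge1$. On $E_\ell$ write $f=f_\ell(z,\xi_{J_\ell})$. By a \emph{rigid motion} we mean a signed permutation of coordinates followed by a translation. Let $G_\ell$ be the possibly empty set of rigid motions $\gamma:\R^p\to\R^{J_\ell}$ with $f_\ell(z,\gamma\xi)\equiv f_{\ell_0}(z,\xi)$. Given a cube $Q\subset\R^p$, we call the sets
\[
\{x\in E_\ell:\xi_{J_\ell}\in\gamma Q\},\qquad\gamma\in G_\ell,
\]
\emph{sheets}, and denote their union by $O$. On each sheet put $\zeta=\gamma^{-1}\xi_{J_\ell}\in Q$. The \emph{base sheet} is the one with $\ell=\ell_0$ and $\gamma={\rm id}$.

\begin{prop}\label{prop:chart}
There are an open cube $Q$ and $\delta_0>0$ such that:
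\begin{enumerate}[1)]
\item for each $\ell$, the cubes $\gamma Q$, $\gamma\in G_\ell$, are at mutual distance at least $\delta_0$;
\item the base sheet has positive $|\rho|$-measure;
\item $O$ and $\one_O\zeta$ are readable.
\end{enumerate}
\end{prop}

\subsection{Identifying their L\'evy noise}

Every rigid motion of the noise coordinates comes from relabelling, reflecting and translating the $x_i$. We can therefore attach to each sheet its own copy of $\N_\ell$, in which the nodes of $J_\ell$ have the labels $J=\{d+1,\dots,d+p\}$ and their noise coordinates on that sheet are $\zeta=(\zeta_j)_{j\in J}$. Multiplying $x_j$ by a positive constant does not change $\zeta_j$.

\begin{prop}\label{prop:levy}
One can delete sheets other than the base sheet, keeping $O$ readable, and multiply the $x_j$, $j\in J$, by positive constants depending on the sheet, so that:
\begin{enumerate}[1)]
\item for $j\in J$, the data $\sigma_j,\alpha_j,\beta_j$ are the same on all sheets;
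\item the translations $\tau'_vu(\zeta,\cdot)=\one_Q(\zeta+v)u(\zeta+v,\cdot)$ within the sheets, extended by $0$ outside $O$, are admissible.
\end{enumerate}
\end{prop}

The proof uses an operator form of the first nonlocal Kramers-Moyal formula. A small jump followed by its reverse reveals the Schwarzian derivative of $\psi_j$, and this fixes $x_j$ up to an affine map.

\subsection{Identifying their drift and diffusion coefficients}

Let $X'$ be the process on $O$ in which the nodes of $J$ are clamped as well. On each sheet, $b_j$ and $a_j$ refer to the copy attached to it.

\begin{prop}\label{prop:clamp}
For $j\in J$ and $\theta\in\R$, the operator
\begin{equation}\label{FK}
P_t^\theta u(x)=\one_O(x)\,\E_x\Big[\exp\Big(\int_0^t\big({\rm i}\theta b_j-\tfrac12\theta^2a_j\big)(X'_s)\,\dd s\Big)u(X'_t)\Big]
\end{equation}
is admissible with duration $t$. The functions $\one_Ob_j$ and $\one_Oa_j$ are readable.
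\end{prop}

Propositions \ref{prop:chart}--\ref{prop:clamp} are proved in Appendices \ref{app:chart}--\ref{app:clamp}. They turn the sheets into a comparison of depth $d+p$.

\subsection{Convergence of an estimator}

Let $\Theta$ be a compact metric space whose points are networks satisfying Assumptions \ref{A1}--\ref{A4}, each with an initial law. Suppose that convergence in $\Theta$ implies that $n$ is eventually that of the limit, that $\alpha,\beta$ converge, that $b,\Lambda,\sigma,g$ converge locally uniformly, and that the initial laws converge weakly.

Enumerate as $\Phi_1,\Phi_2,\dots$ the functionals $\exp({\rm i}\sum_l\theta_lY(t_l))$ with finitely many rational $\theta_l$ and rational $t_l\in[0,1]$. Given $Y(0),Y(h),\dots,Y(Mh)$, interpolate the record by a step function. Let $\hat\Phi_r$ be the average of $\Phi_r$ over its shifts by $kh$, $0\le kh\le Mh-1$. Let $\hat\vartheta$ be a measurable minimizer over $\Theta$ of $\sum_r2^{-r}|\hat\Phi_r-\E_\vartheta\Phi_r|$.

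\begin{thm}[Consistency]\label{thm:cons}
Suppose that $Y$ is generated by a point of $\Theta$ and is stationary and ergodic. Let $\Theta_*$ be the set of points whose network is a copy of the true one. If $h\to0$ and $Mh\to\infty$, then $\operatorname{dist}(\hat\vartheta,\Theta_*)\to0$ in probability. In particular, the estimated number of nodes is correct with probability tending to one.
\end{thm}

The proof is in Appendix \ref{app:cons}.

\section{Examples}\label{sec:ex}

\begin{exa}[Oscillator networks]
Couple any number of Lorenz systems through a strongly connected matrix $F$:
\begin{gather*}
b_{i,1}=10(x_{i,2}-x_{i,1})+\sum_jF_{ij}(x_{j,1}-x_{i,1}),\\
b_{i,2}=x_{i,1}(28-x_{i,3})-x_{i,2},\qquad b_{i,3}=x_{i,1}x_{i,2}-\tfrac83x_{i,3}.
\end{gather*}
Take constant $\Lambda$, the intensity $1+\sin^2x$ at every node, and the indices $0.5$, $1.1$, $1.5$ in every oscillator, with $|\beta|<1$. The cubic terms in $\sum_{\rm free}x_ib_i$ either cancel or contain a clamped factor, so Assumption \ref{A2} holds. Case 2 of Proposition \ref{prop:nd} covers $b_{i,1}$, and case 3 covers $b_{i,2}$ and $b_{i,3}$. Hence the single coordinate $x_{1,1}$ determines the whole system, including $F$, within our class.

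Likewise, a Kuramoto network $b_k=\omega_k+\sum_jF_{kj}\sin(x_j-x_k)$ with constant $\Lambda$ and noise as in Assumption \ref{A1} is determined by $g=\sum_j\cos x_j$. Here the nodes may be identical and the L\'evy noise additive.
\end{exa}

\begin{exa}[Gaussian noise hides feedback]\label{ex:gauss}
Observe $x_1$ in the stationary system
\[
\dd x_1=(-Ax_1+x_2)\dd t+\dd B_1,\qquad\dd x_2=(Cx_1-Dx_2)\dd t+\sqrt{a}\,\dd B_2 .
\]
Its spectral density is proportional to $(\omega^2+D^2+a)/|({\rm i}\omega+A)({\rm i}\omega+D)-C|^2$. Both $(A,C,D,a)=(2,0,2,6)$ and $(1,-1,3,1)$ give $(\omega^2+10)/(\omega^2+4)^2$. The two signals have the same law, although only the second system has the edge $1\to2$. Once any L\'evy terms satisfying Assumption \ref{A1} are added, however weak, Theorem \ref{thm:main} and case 1 of Proposition \ref{prop:nd} show that the laws differ.
\end{exa}

\begin{exa}[Additive noise can merge nodes]
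Let $\dd x_i=-x_i\dd t+\dd L_i$, $i=1,2$, with equal parameters $(\alpha,\beta)$, and let $g=x_1+x_2$. Then $Y$ solves a one-node equation with intensity $2^{1/\alpha}$. So Assumption \ref{A4} cannot be omitted from Theorem \ref{thm:main}, nor the nonconstancy of the intensities from Corollary \ref{cor:poly}.
\end{exa}

\begin{exa}[The index $\alpha=1$]
On $2\pi$-periodic functions, the symmetric Cauchy process has generator $-|D|$, where $|D|$ is the Dirichlet-to-Neumann map of the unit disc. Let $\Psi:\R\to\R$ lift the boundary map of a conformal automorphism of the disc that is not a rotation. Conformal invariance gives $|D|(u\circ\Psi)=\Psi'\cdot(|D|u)\circ\Psi$. Hence, when $\tilde x(0)=\Psi(x(0))$, the systems
\[
\dd x=\dd L,\quad Y=\cos\Psi(x)\qquad\text{and}\qquad\dd\tilde x=(\Psi'\circ\Psi^{-1})(\tilde x(t-))\,\dd L,\quad\tilde Y=\cos\tilde x
\]
produce the same law. They satisfy every assumption except $\alpha\ne1$. They are not copies, since only the first has constant intensity.
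\end{exa}

\section{Discussion}\label{sec:disc}

Within the class of Section \ref{sec:main}, measuring every variable is not needed for uniqueness of the governing equations. A model that reproduces the law of one signal has the true number of nodes, the true graph and the true coordinates up to units. It therefore also predicts correctly the dynamics after any node is clamped. Some limitations remain.
\begin{itemize}
\item \textbf{Rates.} We prove uniqueness and consistency, but no rate and no bound on computation. Each layer involves a deconvolution, so distant nodes may require very long records.
\item \textbf{Noise structure.} Correlated Brownian components, intensities that depend on other nodes, and measurement errors are not treated. The two numerical examples of \cite{LD} contain unbounded intensities and lie outside Assumption \ref{A1}.
\item \textbf{Model class.} Both networks must satisfy the assumptions. We do not know whether the irrationality condition in Corollary \ref{cor:poly} is needed.
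\end{itemize}

\appendix

\section{Preliminary lemmas}\label{app:pre}

\begin{lem}\label{lem:dens}
Under Assumptions \ref{A1} and \ref{A2}, clamp any set of nodes. For bounded continuous $u$, the function $P_tu(x)$ is jointly continuous in $(t,x)$. For every starting point and $t>0$, the free coordinates of $X_t$ have a density.
\end{lem}

\begin{proof}
As there is no explosion, we may alter the coefficients outside a large ball and assume that they and all their derivatives are bounded. The solution is then a $C^1$ function of the starting point and is continuous in probability in $(t,x)$ \cite[Ch.~V]{Pro}. This gives the first claim.

For the second we use the stratification method \cite{DLS}. Fix small $\eta,\varepsilon>0$. On the event that each free $L_i$ has a jump with size in $(\varepsilon,1)$ during $(t-\eta,t)$, let $T_i$ be the time of the first such jump and $y_i$ its size. Given all the other randomness, $y=(y_i)$ has a density, and the free part of $X_t$ is a $C^1$ function $\Gamma(y)$. At the realized $y$, the $i$-th column of $D\Gamma$ is $\sigma_i(x_i(T_i-))\mathcal J_{T_i,t}e_i$, where $\mathcal J_{s,t}$ is the Jacobian of the flow along the path. Almost surely there is no jump at $t$, so $\mathcal J_{s,t}\to I$ as $s\uparrow t$. Thus the event occurs and $D\Gamma(y)$ is invertible with probability tending to one, as $\varepsilon\to0$ and then $\eta\to0$. On the set where $D\Gamma$ is invertible, the preimage of a null set is null. Hence $X_t$ charges no null set of the free coordinates.
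\end{proof}

In particular, words are bounded and continuous. A bounded kernel that maps functions vanishing a.e.\ to functions vanishing a.e.\ is weak*-continuous, since its adjoint preserves $L^1$. By Lemma \ref{lem:dens} and Fubini's theorem, this applies to all kernels used below.

\begin{lem}\label{lem:rules}
\begin{enumerate}[1)]
\item The operators \eqref{gens} are admissible, $P_t$ with duration $t$. Linear combinations preserve admissibility with a given duration. Products are admissible, and their durations add.
\item Let $K_m$ be admissible with durations $t_m\to t$, and let $K$ be weak*-continuous. If $K_mu\to Ku$ weak* for every bounded continuous $u$, then $K$ is admissible with duration $t$. Bounded a.e.\ convergence suffices.
\item The readable functions are the measurable functions of a $\sigma$-algebra $\Sigma$. A bounded function is readable as soon as multiplication by it is admissible. A Borel function is readable if, off a null set, its value is determined by the values of countably many readable functions.
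\item Let $F$ be readable, and let $\Psi$ be a bounded measurable function of $F(X_s)$ at countably many times $s\in[0,t]$. Then $u\mapsto\E_x[\Psi u(X_t)]$ is admissible with duration $t$.
\end{enumerate}
\end{lem}

\begin{proof}
1) is immediate. For 2), let $u$ be a word of duration less than $r$. Then $u\in V_{r'}$ for some $r'<r$, so $K_mu\in V_{r+t}$ for large $m$. Hence $Ku\in V_{r+t}$, and weak*-continuity extends this to $V_r$.

For 3), the admissible multipliers form a weak*-closed unital subalgebra of $L^\infty(E)$. It is closed under conjugation because each $V_r$ is. It therefore equals $L^\infty(\Sigma)$ for a $\sigma$-algebra $\Sigma$ containing the null sets. The last claim is Blackwell's theorem: on a standard Borel space, a Borel function that is constant on the fibres of a Borel map into $\R^{\mathbb N}$ is a Borel function of that map \cite[III.26]{DM}.

For 4), products $\prod_l\phi_l(F(X_{s_l}))$ are covered by 1) and the Markov property. The monotone class theorem and 2) give the general case.
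\end{proof}

It follows that $z$ and the members of $\mathcal L$ are readable and that $\tau_v$ is admissible.

Call a function \emph{piecewise analytic} if it is analytic on an open set of full measure. For such an $F:E\to\R^q$, the \emph{jump signature} at $x$ consists of the following data, where $j$ runs over the free nodes with $Z_jF(x)\ne0$:
\begin{itemize}
\item the finite set of directions $e=\pm Z_jF(x)/|Z_jF(x)|$;
\item for each $e$, the largest index $\alpha_e$ among the nodes that produce it;
\item for each $e$, the weight $\sum c_j^\pm|Z_jF(x)|^{\alpha_e}$, summed over the pairs $(j,\pm)$ that produce $e$ and have $\alpha_j=\alpha_e$.
\end{itemize}

\begin{lem}\label{lem:sig}
If $F$ is readable and piecewise analytic, its jump signature is determined off a null set by countably many readable functions.
\end{lem}

\begin{proof}
For a.e.\ $x$, the function $F$ is analytic near $x$, and each $Z_jF$ is either nonzero at $x$ or zero near $x$. Choose a countable base of spherical caps $\mathcal C$ whose boundaries, for a.e.\ $x$, contain none of the directions $e$. This is possible because, for each center, only countably many radii fail. Let $\alpha$ be one of the finitely many indices of $\N$ and $\tilde\N$, and set
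\[
I_{\mathcal C,\alpha}=\limsup_{t\to0}\ \limsup_{\varepsilon\to0}\ \frac{\alpha\varepsilon^\alpha}{t}\,\#\Big\{s\le t:\ |\Delta F(X_s)|>\varepsilon,\ \frac{\Delta F(X_s)}{|\Delta F(X_s)|}\in\mathcal C\Big\}.
\]
The path $F(X)$ is c\`adl\`ag on an initial interval. So $I_{\mathcal C,\alpha}$ is a measurable function of its values at the rational times of $[0,t]$, for any $t>0$.

A jump $y$ of $L_j$ at a time $s\le t$ gives $\Delta F=y(Z_jF(x)+o(1))$, uniformly as $t\to0$. For small $t$ it gives $\Delta F=0$ if $Z_jF$ vanishes near $x$. The law of large numbers for Poisson processes gives
\[
\alpha_j\varepsilon^{\alpha_j}\#\{s\le t:\pm\Delta L_{j,s}>\varepsilon\}\to c_j^\pm t\quad\text{a.s.}
\]
Hence $I_{\mathcal C,\alpha}$ equals a.s.\ a constant $I_{\mathcal C,\alpha}(x)$. Each pair $(j,\pm)$ with direction in $\mathcal C$ contributes $0$, $c_j^\pm|Z_jF(x)|^\alpha$ or $\infty$ to it, according as $\alpha_j<\alpha$, $\alpha_j=\alpha$ or $\alpha_j>\alpha$. These constants determine the signature.

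By Lemma \ref{lem:rules}(4), the operator $\phi(I_{\mathcal C,\alpha}(\cdot))P_t$ is admissible with duration $t$ for bounded Borel $\phi$. Letting $t\to0$ shows that $I_{\mathcal C,\alpha}(\cdot)$ is readable.
\end{proof}

\section{Proof of Proposition \ref{prop:chart}}\label{app:chart}

\noindent1) The set $G=G_{\ell_0}$ is a group, and its translations form a closed subgroup of finite index. This subgroup contains no line, by condition (i) and analyticity. It is therefore discrete. So $G$ is countable, each orbit is uniformly separated, and almost every point of $\R^p$ has trivial stabilizer. Each nonempty $G_\ell$ is a coset $\gamma G$. Thus a small cube $Q$ around any point with trivial stabilizer has the first property.

\medskip\noindent2) The $\xi_{J_{\ell_0}}$-marginal of $|\rho|$ on $E_{\ell_0}$ is nonzero and absolutely continuous. We choose the center of $Q$ in its support.

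\medskip\noindent3) Let $\mathcal F$ be the class of readable, piecewise analytic functions that depend only on $(z,\xi_{J_\ell})$ on each $E_\ell$. Conjugating a multiplication operator by $\tau_v$ translates the multiplier in $z$. Taking difference quotients, we see that $\mathcal F$ contains all $z$-derivatives of $f$.

Let $F$ be a vector with entries in $\mathcal F$ and first entry $f$. At a.e.\ point, divide $J_\ell$ into classes $C$ on which $Z_jF/Z_jf$ is constant, and order the classes lexicographically by this vector. The classes and their order are determined by signs of piecewise analytic functions, so they are locally constant on an open set of full measure. The classes correspond to the pairs $\pm e$ in the jump signature. The sum of the two weights, multiplied by $|e_1|^{\alpha_C}/k_{\alpha_C}$, is $m_C$.

Append the ordered list of the $m_C$ to $F$, padded with zeros to length $\bar n=\max(n,\tilde n)$. By Lemmas \ref{lem:sig} and \ref{lem:rules}(3), the new entries lie in $\mathcal F$. The new classes refine the old ones, and by condition (ii) every class with at least two elements splits at a.e.\ point. Starting from $F=f$, after $\bar n$ rounds we obtain a vector $F$ whose classes are a.e.\ single nodes $j_1(x),j_2(x),\dots$.

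Put $D_q=\operatorname{sgn}(Z_{j_q}f)Z_{j_q}$ for $q\le|J_\ell|$, and $D_q=0$ otherwise. For $u\in\mathcal F$, the signature of $(F,u)$ determines $|J_\ell|$, $Z_{j_q}u/Z_{j_q}f$ and $|Z_{j_q}f|$. Hence $D_qu\in\mathcal F$. All iterated derivatives of $f$ with respect to $z$ and the $D_q$ are therefore readable. By analyticity, these derivatives, $z$ and $|J_\ell|$ determine at a.e.\ $x$ the function
\[
(z',s)\longmapsto f_\ell(z',\xi_{J_\ell}+s)
\]
up to a signed permutation of $s$.

Now $x\in O$ and $\zeta(x)=\xi$ hold exactly when $\xi\in Q$ and this function agrees with $f_{\ell_0}(z',\xi+s)$ up to such a permutation. Lemma \ref{lem:rules}(3) shows that $\one_O$ and $\one_O\zeta$ are readable. \qed

\section{Proof of Proposition \ref{prop:levy}}\label{app:levy}

\noindent\emph{Step 1: indices and skewness.} On $O$, the jump signature of $\one_O\zeta$ gives $\alpha_j$ and $c_j^\pm$ for $j\in J$. These are therefore readable. Delete the sheets on which they differ from those of the base sheet.

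\medskip\noindent\emph{Step 2: a nonlocal Kramers-Moyal formula for operators.} Let $\chi$ be continuous on $\R^p$, positive on $Q$ and zero elsewhere. The function $\one_O\chi(\zeta)(1,\zeta)$ is readable and continuous on $E$, and it determines $(\one_O,\one_O\zeta)$. Its path is determined by countably many times. So Lemma \ref{lem:rules}(4) applies to functionals of $(\one_O,\one_O\zeta)$ evaluated at all the points $X_s$ and $X_{s-}$.

Let $\Pi(x,\dd x')$ be the jump kernel of $X$. For a bounded Borel function $\Phi(\zeta,\zeta')$ on $Q\times Q$ that vanishes when $|\zeta-\zeta'|<\varepsilon$, define
\[
K_\Phi u(x)=\int\Phi(\zeta(x),\zeta(x'))u(x')\,\Pi(x,\dd x'),
\]
where the integrand is $0$ unless $x,x'\in O$. Only jumps of length at least $\min(\varepsilon,\delta_0)$ in the noise coordinates contribute, so $K_\Phi$ is bounded. For $\Phi\in C_c(Q\times Q)$ and bounded continuous $u$, the compensation formula and Lemma \ref{lem:dens} give
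\begin{equation}\label{KM}
\frac1t\,\E_x\Big[u(X_t)\sum_{s\le t}\Phi(\zeta(X_{s-}),\zeta(X_s))\Big]=\frac1t\int_0^tP_sK_\Phi P_{t-s}u(x)\,\dd s\longrightarrow K_\Phi u(x)
\end{equation}
boundedly as $t\to0$. By truncating the sum, we see that the left side is admissible with duration $t$. Thus $K_\Phi$ is admissible. Bounded pointwise limits extend this to Borel $\Phi$.

Fix $j\in J$ and drop it from $\alpha,c^\pm,\psi$. In the noise coordinate of a given sheet, node $j$ has jump density
\[
\nu(\xi,\xi')=c^{\pm}\frac{\psi'(\xi)^\alpha\psi'(\xi')}{|\psi(\xi')-\psi(\xi)|^{1+\alpha}},\qquad\pm(\xi'-\xi)>0 .
\]
Up to translation and reflection, only finitely many such kernels occur. By Assumption \ref{A1}, all the estimates below are therefore uniform over the sheets.

Take $\Phi=\phi(\zeta_j'-\zeta_j)\one\{\zeta_i'=\zeta_i\text{ for }i\ne j\}$ with $\phi\in C_c(\R\setminus\{0\})$. In the coordinates attached to the sheet of $x$, the sheets of the same component lie over cubes $\eta Q$, $\eta\in G$. A jump $y$ along an axis $i\in J$ that lands over $\eta Q$ produces $\zeta'=\eta^{-1}(\zeta+ye_i)$. The requirement $\zeta'-\zeta\in\R e_j$ is affine in $(\zeta,y)$, so it holds either on a null set or identically. In the second case $i=j$, and $\eta$ acts only on the $j$-th coordinate. Consequently $K_\Phi=\int\phi(s)T_s\,\dd s$, where
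\[
T_s=(\nu_s+R_s)\tau'_{se_j},\qquad\nu_s=\nu(\zeta_j,\zeta_j+s),\qquad R_su(x)=\sum_{\eta\ne{\rm id}}\nu(\zeta_j,\eta(\zeta_j+s))\,u(\eta x).
\]
The sum runs over those $\eta$ that act only on coordinate $j$ and lead to a retained sheet. The point $\eta x$ lies on that sheet, has the same $\zeta$ as $x$, and agrees with $x$ outside $J$. We set $R_su(x)=0$ if $\zeta+se_j\notin Q$.

For $|\xi-\xi'|\ge\delta_0$, the kernel $\nu$ and its first derivatives are $O(|\xi-\xi'|^{-1-\alpha})$. Since the sheets are separated, the sum converges uniformly and $\|R_s\|\le C$. Translations are continuous in $L^1$, so $T_su$ is weak*-continuous in $s\ne0$. Letting $\phi$ approach a point mass shows that $T_s$ is admissible.

\medskip\noindent\emph{Step 3: the affine coordinate.} Let $S=\psi'''/\psi'-\frac32(\psi''/\psi')^2$ be the Schwarzian derivative. Taylor's formula gives
\[
\frac{s^2\psi'(\xi)\psi'(\xi+s)}{(\psi(\xi+s)-\psi(\xi))^2}=1+\frac{s^2}{6}S(\xi)+O(s^3).
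\]
Hence, for $s>0$,
\[
s^{2+2\alpha}\nu(\xi,\xi+s)\nu(\xi+s,\xi)=c^+c^-\Big(1+\frac{1+\alpha}{6}s^2S(\xi)\Big)+O(s^3).
\]
The two factors $\nu$ are separately $c^\pm s^{-1-\alpha}(1+O(s))$. Restrict $\zeta$ to a compact subset of $Q$, which is a readable condition. There, both $R_s$ and $\tau'_{se_j}R_{-s}\tau'_{-se_j}$ equal $R_0+O(s)$ in operator norm. Multiplying out, we find that the admissible operator $M_s=s^{2+2\alpha}T_sT_{-s}-c^+c^-$ satisfies
\[
M_s=c^+c^-\frac{1+\alpha}{6}s^2S(\zeta_j)+(c^++c^-)s^{1+\alpha}R_0+O(s^3+s^{2+\alpha}).
\]
The term $R_0$, which mixes the sheets, cancels in the combination
\[
s^{-2}\big(M_{2s}-2^{1+\alpha}M_s\big)\longrightarrow c^+c^-\frac{1+\alpha}{6}\,(4-2^{1+\alpha})\,S(\zeta_j).
\]
The constant is nonzero because $\alpha\ne1$ and $|\beta_j|<1$. So the function $S(\zeta_j)$, with $S$ depending on the sheet, is readable on $O$.

Let $\psi^0$ and $S^0$ belong to the base sheet. The set $\{S(\zeta_j)=S^0(\zeta_j)\}$ is readable. By analyticity it is, up to a null set, the union of the sheets on which $S\equiv S^0$ on $\R$. Keep only these sheets. On each of them $\psi\circ(\psi^0)^{-1}$ has zero Schwarzian derivative, so it is a M\"obius map. It is also an increasing diffeomorphism of $\R$ that fixes $0$, so it is multiplication by a positive constant. After rescaling $x_j$ we have $\psi=\psi^0$, and hence a common $\sigma_j$. Doing this for each $j\in J$ proves the first assertion.

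\medskip\noindent\emph{Step 4: translations.} On the remaining sheets, $\nu_s$ is a function of $\zeta$ alone. Hence
\[
\nu_s^{-1}T_s=\tau'_{se_j}+O(|s|^{1+\alpha})
\]
is admissible. Since $Q$ is convex, $(\tau'_{se_j/m})^m=\tau'_{se_j}$. Thus $(\nu_{s/m}^{-1}T_{s/m})^m=\tau'_{se_j}+O(m^{-\alpha})$, and $\tau'_{se_j}$ is admissible. Every $\tau'_v$ is a product of such operators, because $Q$ is a cube. \qed

\section{Proof of Proposition \ref{prop:clamp}}\label{app:clamp}

On $O$, put $\mathsf x_i=\psi_i(\zeta_i)$ for $i\in J$. This function is readable and equals $x_i$ in the copy attached to each sheet. Fix $j\in J$, $\theta\in\R$, $t>0$, a compact set $Q'\subset Q$, and $\delta>0$ small in terms of $Q'$ and $\delta_0$.

\medskip\noindent\emph{Step 1: run and reset.} Let $\Omega_h$ be the event that, for all $s\le h$ and $i\in J$,
\[
X_s,X_{s-}\in O\qquad\text{and}\qquad|\mathsf x_i(X_s)-\mathsf x_i(X_{s-})|\le\delta\,\sigma_i(\mathsf x_i(X_{s-})).
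\]
For a jump within a sheet, the inequality says that the driving jump has size at most $\delta$. For $x,x'\in O$, let $r_x(x')$ be the point of the sheet of $x'$ obtained by resetting $\zeta$ to $\zeta(x)$. Define
\[
A_hu(x)=\one_O(x)\,\E_x\big[\one_{\Omega_h}e^{{\rm i}\theta(\mathsf x_j(X_h)-\mathsf x_j(x))}u(r_x(X_h))\big].
\]
Let $\omega_\varepsilon$ be a mollifier on $\R^p$ and $u_\varepsilon=\int\omega_\varepsilon(v)\tau_v'u\,\dd v$. Then
\[
u_\varepsilon(r_x(x'))=\int\omega_\varepsilon(\zeta(x')+v-\zeta(x))\,\tau_v'u(x')\,\dd v .
\]
By Lemma \ref{lem:rules}(4) and Proposition \ref{prop:levy}, $A_hu_\varepsilon\in V_{r+h}$ whenever $u\in V_r$. Since $u_\varepsilon\to\one_Ou$ weak*, the operator $A_h$ is admissible with duration $h$.

Take $h=t/m$. Then $A_h^mu$ is an expectation for the process that is reset at the times $h,2h,\dots,t$ and is killed when one of the events $\Omega_h$ fails. Let $N$ count the jumps of absolute size greater than $\delta$ of the noises $L_i$, $i\in J$, during $[0,t]$. It is Poisson with mean $\kappa t$, where $\kappa=\sum_{i\in J}k_{\alpha_i}\delta^{-\alpha_i}/\alpha_i$ is the same for all sheets.

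\medskip\noindent\emph{Step 2: unnoticed large jumps.} The process survives such a jump only if it lands on a different sheet and changes $\zeta$ by at most $C\delta$. The points of $\R^{J_\ell}$ with a given value of $\zeta$ are $\delta_0$-separated. On the line of the jump, the permitted landing points therefore lie in intervals of length at most $2C\delta$, at distance at least $\delta_0/2$ from each other and from the starting point. The total rate of such jumps is at most $C_1\delta$, uniformly in the state. Conditioning on the jump times, we get
\begin{equation}\label{far}
\mathbb P(N\ge1\text{ and survival})\le\sum_{k\ge1}e^{-\kappa t}\frac{(\kappa t)^k}{k!}\Big(\frac{C_1\delta}{\kappa}\Big)^k=e^{-\kappa t}(e^{C_1\delta t}-1).
\end{equation}

\medskip\noindent\emph{Step 3: frequent resets.} Given $N=0$, each $L_i$, $i\in J$, becomes the process $L_i^\delta$ with these jumps removed. Work in the copy attached to the initial sheet, and ignore killing for the moment. The reset process $X^m$ satisfies $X_J^m(s)=x_J+w^m(s)-w^m(h\lfloor s/h\rfloor)$, where $w^m(0)=0$ and
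\[
\dd w_i^m=b_i(X^m)\dd s+\Lambda_i(X^m)\dd B_i+\sigma_i(X^m_i(s-))\dd L_i^\delta,\qquad i\in J.
\]
Its other free coordinates obey \eqref{sde}. We claim that these coordinates converge to those of $X'$, and that $w^m$ converges to
\[
w_i(s)=\int_0^sb_i(X')\,\dd s'+\int_0^s\Lambda_i(X')\,\dd B_i+\sigma_i(x_i)L^\delta_{i,s},
\]
uniformly on $[0,t]$ in probability.

Suppose first that $b$ and $\Lambda$ are bounded and Lipschitz. Then $\E|X_J^m(s)-x_J|^2\le C_\delta/m$. Replacing $X_J^m$ by $x_J$ in all the coefficients creates error integrals against $\dd s$, $\dd B$ and $\dd L^\delta_J$ only. By Doob's inequality, they tend to $0$ uniformly in $L^2$. The claim follows because the solution of a Lipschitz SDE depends continuously on an additive forcing term, for uniform convergence in probability \cite[Sect.~V.4]{Pro}. Since $X'$ does not explode, the general case follows by localization.

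The jumps of $w_i$ are at most $\delta\sup\sigma_i$. So, if $\zeta(x)\in Q'$, the process stays in its sheet and survives with conditional probability tending to one. Moreover $X'$ is independent of $B_j$ and $L_j$. Conditioning on $X'$, we obtain for bounded continuous $u$
\[
\E\big[e^{{\rm i}\theta w_j(t)}u(X_t')\big]=\varphi_\delta(x)P_t^\theta u(x),\qquad\varphi_\delta(x)=\E e^{{\rm i}\theta\sigma_j(\mathsf x_j(x))L^\delta_{j,t}}.
\]
The factor $\varphi_\delta$ is readable, and $|\varphi_\delta|\ge\exp(-Ct\theta^2\delta^{2-\alpha_j})\ge1/2$ for small $\delta$.

Together with \eqref{far}, this shows that on $\{\zeta\in Q'\}$
\[
\varphi_\delta^{-1}e^{\kappa t}A_{t/m}^mu=P_t^\theta u+\epsilon_m+\epsilon_m',
\]
where $\epsilon_m\to0$ boundedly and pointwise, and $|\epsilon_m'|\le2(e^{C_1\delta t}-1)\|u\|_\infty$. Let $u$ be a word of duration less than $r$, and pass to a weak*-convergent subsequence of $\epsilon_m'$. We find that $\one_{Q'}(\zeta)P_t^\theta u$ lies within $O(\delta)$ of $V_{r+t}$ in norm. Let $\delta\to0$ and then $Q'\uparrow Q$. This proves that $P_t^\theta$ is admissible with duration $t$.

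\medskip\noindent\emph{Step 4: deconvolution.} Taking $\theta=t^{-1/2}$ and $t\to0$ in \eqref{FK} gives multiplication by $\one_Oe^{-a_j/2}$. So $\one_Oa_j$ is readable. For $R>0$, the operators
\[
\big(e^{\theta^2t\min(a_j,R)/(2m)}P^\theta_{t/m}\big)^m
\]
are then admissible with duration $t$ and bounded uniformly in $m$. Letting $m\to\infty$ and then $R\to\infty$, we see that
\[
u\longmapsto\one_O(x)\,\E_x\Big[\exp\Big({\rm i}\theta\int_0^tb_j(X_s')\,\dd s\Big)u(X_t')\Big]
\]
is admissible with duration $t$. Finally take $\theta=c/t$ and $t\to0$. The limit is multiplication by $\one_Oe^{{\rm i}cb_j}$. As $c\in\R$ is arbitrary, $\one_Ob_j$ is readable. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

On $E=\R^n\sqcup\R^{\tilde n}$, let $\rho$ be the law of $x(T/2)$ minus the law of $\tilde x(T/2)$. It is absolutely continuous by Lemma \ref{lem:dens}. The signals have the same finite-dimensional distributions on $[T/2,T]$, so $\rho$ annihilates the words of duration less than $T/2$. This is a comparison of depth $0$. No depth exceeds $\max(n,\tilde n)$, so there is a comparison of maximal depth $d$.

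Suppose that in this comparison some $f\in\mathcal L$ has a free input on a component charged by $\rho$. Apply Propositions \ref{prop:chart}--\ref{prop:clamp}. Take the retained sheets, with their attached copies, as new components, with the box $U\times Q$ and the measure $\one_O\rho$. This measure is nonzero and has the required signs. The new operators \eqref{gens} are $P_t^0$, multiplications by readable functions, and products of these with $\tau_v\tau'_{v'}$. All are admissible for the old comparison, with the same durations. Hence each new word of duration less than $T/2$, extended by zero, lies in the old space $V_{T/2}$ and is annihilated by $\rho$. We have a comparison of depth $d+p$, which contradicts maximality.

So on each charged component, all inputs of $g$ and of $b_k,a_k$, $k\le d$, lie in $\{1,\dots,d\}$. By Assumption \ref{A3}, the network of such a component has exactly $d$ nodes. Fix a charged component $E_{\ell_0}$, and let $f^0(z)$ be the restriction of $f\in\mathcal L$ to it. The set
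\[
A=\{x\in E:\ f(x)=f^0(z)\text{ for all }f\in\mathcal L\}
\]
is readable, so $\rho(A)=0$. It contains $E_{\ell_0}$, and $\rho(E_{\ell_0})\ne0$. Therefore $A$ has positive measure in some charged component $E_{\ell_1}$ of the opposite sign.

By analyticity, $\N_{\ell_0}$ and $\N_{\ell_1}$ have the same $g$, $b$ and $a$. They have the same $\sigma$, $\alpha$ and $\beta$ by the definition of a comparison. One is a copy of $\N$ and the other is a copy of $\tilde\N$. Hence $\tilde\N$ is a copy of $\N$. \qed

\section{Proof of Proposition \ref{prop:nd}}\label{app:nd}

We first prove a rigidity lemma, by the focal point argument familiar from isoparametric hypersurfaces.

\begin{lem}\label{lem:eik}
Let $F$ be real analytic on $\R^q$, $q\ge2$, and let $\alpha>0$ be irrational. Suppose that on some ball all $\partial_jF$ are nonzero and $\sum_j|\partial_jF|^\alpha$ is an analytic function of $F$. Then $\nabla F$ has constant direction on some open set.
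\end{lem}

\begin{proof}
After reflections, $\partial_jF>0$. Locally $F$ is a function of a solution $u$ of $\sum_j(\partial_ju)^\alpha=1$. Put $p=\nabla u$ and $v=p^{\alpha-1}:=(p_j^{\alpha-1})_j$. Then $p\cdot v=1$ and $(\nabla^2u)v=0$. So $p$ and $v$ are constant along the lines $y+tv(y)$, on which $u$ grows at unit speed. On a small piece $\mathcal S$ of a level set of $u$, this gives
\begin{equation}\label{lines}
\nabla F(y+tv(y))=\varphi(t)p(y),\qquad y\in\mathcal S,
\end{equation}
with $\varphi(0)\ne0$. By analyticity, $\varphi$ extends to $\R$ and \eqref{lines} holds for all real $t$.

If $\nabla^2u=0$ on $\mathcal S$, then $p$ is constant and we are done. Suppose otherwise. The matrix
\[
Dv=(\alpha-1)\operatorname{diag}(p_j^{\alpha-2})\nabla^2u
\]
is the product of a definite matrix and a symmetric one, so it is diagonalizable with real eigenvalues. Its range lies in $p^\perp=T_y\mathcal S$. On an open part of $\mathcal S$ it has a continuous nonzero eigenvalue $-1/t_0(y)$. Differentiate \eqref{lines} in $y$ along a corresponding eigenvector $e$, and set $t=t_0(y)$. This gives $\varphi(t_0)(\nabla^2u)e=0$, so $\varphi(t_0)=0$. The zeros of $\varphi$ are isolated, so $t_0$ is locally constant.

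Shrink $\mathcal S$ so that the map $y\mapsto y+t_0v(y)$ has constant rank $q-1-r$, where $r\ge1$. Its image is a submanifold. Let $\xi_0$ be a point of the image and $W$ the normal space there, of dimension $r+1$. The fibre over $\xi_0$ has dimension $r$. On it, $p$ takes values in $W$ and is an immersion, because the tangent space of the fibre is the eigenspace above. So the positive multiples of these values of $p$ contain an open subset $W_0$ of $W$.

On the fibre, \eqref{lines} reads $\nabla F(\xi_0+tv)=\varphi(t_0+t)p$. Comparing a nonzero Taylor coefficient in $t$, we obtain a homogeneous polynomial map $H$ such that $H(p^{\alpha-1})$ is a nonzero multiple of $p$ for all $p\in W_0$. Since $\dim W\ge2$, there is an affinely parametrized segment $p(s)$ in $W_0$ on which some ratio, say $p_1/p_2$, is not constant. On this segment,
\[
p_2H_1(p^{\alpha-1})=p_1H_2(p^{\alpha-1}).
\]
Let $s_l$ be the distinct zeros of the affine functions $p_j(s)$. Both $H_1(p^{\alpha-1})$ and $H_2(p^{\alpha-1})$ are linear combinations, with constant coefficients, of the products $\prod_l|s-s_l|^{(\alpha-1)k_l}$, where the $k_l$ are nonnegative integers. As $\alpha$ is irrational, the analytic continuations of these products have distinct monodromy characters. They are therefore linearly independent over the rational functions. Comparing coefficients, and using that $p_1/p_2$ is not constant, we get $H_1(p^{\alpha-1})\equiv0$. This is a contradiction.
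\end{proof}

We now treat the three cases. If (ii) fails for a set $C$, then by analyticity it fails on an open set on which $Z_jf\ne0$ for all $j\in C$.

\medskip\noindent1) There is nothing to prove.

\medskip\noindent2) If (i) fails, then some $Z_j\phi_j$ does not depend on $x_j$. If (ii) fails, take $j\in C$ with $\alpha_j=\alpha_C$ and another $i\in C$. Then $Z_jm_C/Z_jf=Z_im_C/Z_if$, and the right side does not depend on $x_j$. It follows that $|Z_j\phi_j|^{\alpha_j-1}$ is locally affine in $\xi_j$.

In either case, fix $x_k$ at a suitable value. Since $\phi_j$ is analytic on the whole line, we obtain
\[
\phi_j=c(\xi_j-\xi_0)^m+c'
\]
with $c\ne0$ and an integer $m\ge1$. This function is unbounded. If it is a polynomial in $x_j$, its degree is $m$, because $|\xi_j|$ and $|x_j|$ are comparable. Then $\phi_j-c'$ has a zero of order equal to its degree, so $\xi_j$ is affine in $x_j$ and $\sigma_j$ is constant. This contradicts the hypothesis.

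\medskip\noindent3) We first show that no identity
\begin{equation}\label{noid}
Z_jf=\mathcal Yf
\end{equation}
can hold on an open set, if $\partial_jf\not\equiv0$ and $\mathcal Y$ is an analytic vector field involving only the other variables. Such an identity extends to all $x_j\in\R$. Since $Z_j$ and $\mathcal Y$ commute, $Z_j^rf=\mathcal Y^rf$ is a polynomial in $x_j$ for every $r$. Fix the other variables so that $f$ has degree $m\ge1$ in $x_j$. As $\sigma_j$ is bounded above and below, each of the first $m$ applications of $Z_j$ lowers the degree by exactly one. So $Z_j^mf$ is both a constant and a nonzero multiple of $\sigma_j$, which is impossible. The same argument applies when some variables are held fixed.

A failure of (i) would be an identity \eqref{noid}. Suppose that (ii) fails for $C$, and fix the variables outside $C$. Then $m_C$ is locally an analytic function of $f$.

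If only one $j\in C$ has the index $\alpha_C$, then $Z_jf=\mu(f)$ locally for some function $\mu$. For another $i\in C$, this gives $Z_j(Z_if/Z_jf)=0$. Hence $Z_jf=wZ_if$ with $w$ independent of $x_j$, which is of the form \eqref{noid}.

If several nodes of $C$ have the index $\alpha_C$, then it is irrational. Fix all the other variables and apply Lemma \ref{lem:eik} in the noise coordinates. It gives $Z_jf=cZ_if$ for two of these nodes, which is again of the form \eqref{noid}. \qed

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}

Let $\vartheta_*$ be the true point. By stationarity and stochastic continuity, $\hat\Phi_r$ differs by $o(1)$ in $L^1$ from the average of $\Phi_r(Y(s+\cdot))$ over $s\in[0,Mh-1]$. The ergodic theorem gives $\hat\Phi_r\to\E_{\vartheta_*}\Phi_r$ in probability. Put
\[
\Delta(\vartheta)=\sum_r2^{-r}|\E_\vartheta\Phi_r-\E_{\vartheta_*}\Phi_r|.
\]
By minimality, $\Delta(\hat\vartheta)\le2\sum_r2^{-r}|\hat\Phi_r-\E_{\vartheta_*}\Phi_r|\to0$ in probability.

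Solutions of SDEs converge in law when the driving L\'evy processes and initial values converge in law, the coefficients converge locally uniformly, and the limit equation has locally Lipschitz coefficients and does not explode \cite[Thm.~5.4]{KP}. The limit has no fixed jump times, so $\Delta$ is continuous on $\Theta$. If $\Delta(\vartheta)=0$, the two signals have the same law on $[0,1]$, and $\vartheta\in\Theta_*$ by Theorem \ref{thm:main}. By compactness, $\Delta$ is bounded away from zero outside any open neighborhood of $\Theta_*$. This proves the convergence. The last assertion holds because $n$ is locally constant on $\Theta$. \qed

\end{document}
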